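# Freezing and Calibration of the Penalized Exponentially Tilted Empirical Likelihood Posterior under Rough Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalized exponentially tilted empirical likelihood (PETEL) posterior of Tang and Yang uses the empirical risk to suppress spurious stationary points. One of their motivating examples is a narrow kernel loss, whose empirical risk has many stationary points while the population risk has one. Their theory keeps the loss fixed and does not reach this situation. We show that the posterior then undergoes a phase transition at an explicit penalty level. Below that level it is asymptotically normal but centered at the true parameter, and credible intervals cover with probability tending to one. Above it the posterior converges to a random atomic measure with Poisson–Dirichlet weights. The limiting coverage is then an arctangent function that does not depend on the loss, the dimension or the prior. We also show that the empirical Hessian and score covariance become proportional, even when their population versions are not, and that their ratio estimates the critical penalty. This gives one data-driven penalty whose credible intervals have asymptotically exact coverage for both rough losses and fixed smooth losses.

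***Keywords—*** Bayesian inference; Exponentially tilted empirical likelihood; Gibbs posterior; Modal regression; Poisson–Dirichlet distribution; Spurious local minima

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. copies of $X$, and let $\ell(X,\theta)$ be a loss indexed by $\theta\in\Theta\subset\mathbb R^d$. We study Bayesian inference on the minimizer $\theta^*$ of the population risk $\mathcal R(\theta)=\mathbb E\ell(X,\theta)$. The empirical risk is $\mathcal R_n(\theta)=n^{-1}\sum_i\ell(X_i,\theta)$, and $\hat\theta$ denotes a minimizer of it.

Two posteriors are commonly used in the absence of a likelihood. The Gibbs posterior exponentiates $-\mathcal R_n$. A scalar learning rate calibrates it in all directions only under a generalized information equality (Chernozhukov and Hong, 2003); rules for choosing the rate include those of Lyddon et al. (2019) and Tanaka (2026). The exponentially tilted empirical likelihood (ETEL) posterior has the sandwich covariance automatically (Schennach, 2005; Chib et al., 2018). However, when built from $\nabla\ell$, it keeps mass at every stationary point of $\mathcal R$. Tang and Yang (2021) combine the two. Their PETEL posterior multiplies the ETEL by $e^{-\alpha_n\mathcal R_n}$, and satisfies a Bernstein–von Mises theorem over a wide range of $\alpha_n$.

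Tang and Yang give two reasons for the penalty. The first is that $\mathcal R$ may have several stationary points. The second is that $\mathcal R_n$ may have many even when $\mathcal R$ has one. Their Figure 1 illustrates this with a Gaussian kernel loss of bandwidth $0.01$ and $n=500$. Their theorems address the first difficulty. The second disappears when a smooth loss is fixed and $n\to\infty$, since each population stationary point then has exactly one empirical counterpart. This leaves a question: *what does the PETEL posterior do when the spurious stationary points are created by sampling noise, and can any penalty calibrate it?*

We answer this for a class of $n$-dependent losses that includes kernel mode estimation and modal regression with small bandwidths. There is a critical penalty $\alpha_n^*$. If $\alpha_n^*/\alpha_n\to m$, the coverage of the equal-tailed $1-\gamma$ credible interval for any linear functional tends to

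$$
C_\gamma(m)=\frac{2}{\pi m}\arctan\Big\{\tan\frac{\pi m}{2}\,\tanh\Big(\frac m2\log\frac{2-\gamma}{\gamma}\Big)\Big\},\qquad 0<m<1, \tag{1}
$$

with $C_\gamma(0)=0$ and $C_\gamma(m)=1$ for $m\ge1$. Thus the insensitivity to $\alpha_n$ is lost, and exactly one ratio $\alpha_n/\alpha_n^*$ gives nominal coverage. That ratio can be attained from the data, because the usual plug-in learning rate turns out to estimate the critical point. For a 95% interval it should be multiplied by $1.384$.

The calibration results cited above rest on a locally quadratic empirical criterion. The closest statistical work we know without that property is Jun et al. (2015), who study Gibbs posterior estimators in cube-root problems and find limits that depend on the learning rate. Classical limit theory for kernel modes and modal regression uses larger bandwidths than ours (Romano, 1988; Kemp and Santos Silva, 2012). Konakov and Mammen (1997) study the number of modes of a kernel estimate. Paul and Kuchibhotla (2025) construct confidence sets for a mode with at least nominal coverage.

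The mechanism behind our transition comes from the random energy model (Derrida, 1981; Ruelle, 1987; Ben Arous et al., 2005). Gaussian noise in a wide parabola also appears in the study of Burgers turbulence (Kida, 1979; Molchanov et al., 1995; Bouchaud and Mézard, 1997). For the shape and Poisson statistics of high Gaussian peaks, see Lindgren (1972) and Beliaev and Hegde (2026). The law underlying (1) is due to Lamperti (1958). Our contributions are the posterior limit theorems, the empirical information equality and the resulting calibration.

Section 2 defines the posteriors and the class of losses. Section 3 gives the penalty rule, and Section 4 states the results. Appendix A treats kernel losses. Proofs are in Appendices B and C.

## 2 Background and Problem Formulation

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\partial^j$ for a partial derivative with multi-index $j$, and $\Rightarrow$ for convergence in distribution. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. Inequalities are asserted for large $n$. The dimension $d$ is fixed. The loss may depend on $n$, and hence so may $\mathcal R$, $\theta^*$ and $\Delta_\theta=\mathbb E[\nabla\ell(X,\theta)\nabla\ell(X,\theta)^T]$.

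### 2.2 Bayesian PETEL and Gibbs posteriors

Let $(p_i(\theta))_{i\le n}$ be the probability vector of largest entropy satisfying $\sum_ip_i\nabla\ell(X_i,\theta)=0$. Set $\prod_ip_i(\theta)=0$ if no such vector exists. For a prior density $\pi$ and $\eta\in\{0,1\}$, consider

$$
\pi(\theta\mid X_{1:n})\propto\pi(\theta)\,e^{-\alpha_n\mathcal R_n(\theta)}\Big\{\prod_{i=1}^nnp_i(\theta)\Big\}^{\eta}.
$$

The choice $\eta=1$ is the PETEL posterior, which reduces to the ETEL posterior when $\alpha_n=0$. For $\eta=0$ the last factor is omitted, giving the Gibbs posterior. Results apply to both unless stated otherwise.

### 2.3 Rough loss functions

**Assumption A.1:** The set $\Theta$ is compact and convex, and $\mathcal R\to\mathcal R_0$ in $C^2(\Theta)$. The limit has a unique minimizer $\theta_0\in\Theta^\circ$, with positive definite Hessian $H$. The prior density is bounded, and is continuous and positive at $\theta_0$.

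The next assumption says that $\mathcal R_n-\mathcal R$ fluctuates with size $\sigma=\sigma_n$ over distances $h=h_n$. Put

$$
\xi(X,t)=\frac{\ell(X,\theta^*+ht)}{n\sigma},\qquad t\in\mathcal T=(\Theta-\theta^*)/h .
$$

**Assumption A.2:** There is a stationary covariance function $r\in C^\infty(\mathbb R^d)$ with $r(0)=1$ such that, for $t,t'\in\mathcal T$:

- (a) $h\ge n^{-C}$, $\sigma\le n^{-c}$ and $h^2/\sigma\le n^{-c}$;
- (b) $|\partial^j\xi(X,t)|\le n^{-c}$ and $n\mathbb E|\partial^j\xi(X,t)|^2\le C$ for $|j|\le4$;
- (c) for $|j|,|j'|\le2$,
$$
\big|n\operatorname{Cov}\{\partial^j\xi(X,t),\partial^{j'}\xi(X,t')\}-\partial_t^j\partial_{t'}^{j'}r(t-t')\big|\le C(n^{-c}+h|t|+h|t'|);
$$
- (d) $|\partial^jr(\tau)|\le C(1+|\tau|)^{-c}$ for $|j|\le2$ and all $\tau$.

Roughness is the condition $h^2\ll\sigma$: over one correlation length, noise dominates the curvature of the risk. The critical penalty is

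$$
\alpha_n^*=\sigma^{-1}\sqrt{d\log(\sigma/h^2)}.
$$

The main example is

$$
\ell(X,\theta)=-h^{-k}\mathcal K\{(Y-A\theta)/h\},\qquad X=(A,Y)\in\mathbb R^{k\times d}\times\mathbb R^k. \tag{2}
$$

Taking $A=I_d$ gives the mode of a density, and $k=1$ gives modal regression. Appendix A verifies the assumptions for $h\asymp n^{-b}$ with $1/(k+4)<b<1/k$, where $\sigma\asymp(nh^k)^{-1/2}$. Tang and Yang's Figure 1 has $k=d=1$ and $h\approx n^{-0.74}$. Their normalization of the loss only rescales $\alpha_n$.

## 3 Bayesian Inference with a Rough Empirical Risk

Define

$$
\hat H=\nabla^2\mathcal R_n(\hat\theta),\qquad
\hat\Delta=\frac1n\sum_i\nabla\ell(X_i,\hat\theta)\nabla\ell(X_i,\hat\theta)^T,\qquad
\hat\sigma^2=\frac1{n^2}\sum_i\{\ell(X_i,\hat\theta)-\mathcal R_n(\hat\theta)\}^2 .
$$

The plug-in learning rate of Lyddon et al. (2019) corresponds to the penalty

$$
\hat\alpha_n=n\operatorname{tr}(\hat H\hat\Delta^{-1}\hat H)/\operatorname{tr}\hat H .
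$$

Let $m_\gamma\in(0,1)$ be the unique solution of $C_\gamma(m)=1-\gamma$. We propose the PETEL posterior with penalty

$$
\tilde\alpha_n=\min\Big\{\frac{\hat\alpha_n}{m_\gamma},\ \frac{\log n}{\hat\sigma}\Big\}, \tag{3}
$$

taking $\tilde\alpha_n=\sqrt n$ if this expression is undefined or negative. The first term is selected for a rough loss, and the second for a fixed smooth loss. The rule requires no knowledge of $h$, $\sigma$, $r$ or $H$.

## 4 Theoretical Results and their Consequences

### 4.1 Analysis up to the critical penalty

Small penalties need a condition that keeps the posterior near $\theta^*$.

**Assumption A.3:** Either (i) $\alpha_n\ge n^c$, or (ii) $\eta=1$, $\alpha_n\ge0$, $\sigma/h\le n^{-c}$, and $\theta_0$ is the only stationary point of $\mathcal R_0$ in $\Theta$.

**Theorem 1.** *Suppose Assumptions A.1–A.3 hold, and $\alpha_n$ is deterministic with $\limsup\alpha_n/\alpha_n^*\le1$. Let*

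$$
P_n=\alpha_nH+\frac{\eta n}{2}H\Delta_{\theta^*}^{-1}H .
$$

*Then the posterior law of $P_n^{1/2}(\theta-\theta^*)$ converges weakly in probability to $N(0,I_d)$, together with its first two moments.*

The center is $\theta^*$ itself, because the posterior averages over many nearly independent fluctuations. In particular, the credible ellipsoid formed from the posterior mean and covariance covers with probability tending to one. Under A.3(ii), the unpenalized ETEL posterior has *twice* the sandwich covariance $n^{-1}H^{-1}\Delta_{\theta^*}H^{-1}$.

### 4.2 Analysis above the critical penalty

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Independently, let $W_j$ be i.i.d. $N(0,I_d)$. Define

$$
\Xi_m=\frac{\sum_j\Gamma_j^{-1/m}\delta_{W_j}}{\sum_j\Gamma_j^{-1/m}}\quad(0<m<1),\qquad \Xi_0=\delta_{W_1}.
$$

The weights have the Poisson–Dirichlet law $\mathrm{PD}(m,0)$ (Pitman and Yor, 1997).

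**Theorem 2.** *Suppose Assumptions A.1 and A.2 hold. Let $\alpha_n$, possibly data-dependent, satisfy $\alpha_n^*/\alpha_n\to m\in[0,1)$ in probability. Then the posterior law of $(\alpha_n^*H)^{1/2}(\theta-\theta^*)$ converges in distribution to $\Xi_m$, in the weak topology on probability measures.*

Tang and Yang's Theorem 1 gives a finite mixture over population stationary points, with deterministic weights. Here there are infinitely many components, and their weights remain random. No single penalized posterior can both select one of them and retain the spread needed for coverage.

The proof for $m=0$ also shows that $(\alpha_n^*H)^{1/2}(\hat\theta-\theta^*)\Rightarrow N(0,I_d)$. By Theorem 1, the posterior mean at $\alpha_n=\alpha_n^*$ therefore has error of smaller order than $\hat\theta$.

**Corollary 1.** *Fix $a\ne0$ and $\gamma\in(0,1)$. Let $I_n$ be the equal-tailed $1-\gamma$ credible interval for $a^T\theta$. Under the conditions of Theorem 1 or Theorem 2, if $\alpha_n^*/\alpha_n\to m\in[0,\infty]$, then*

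$$
\mathbb P(a^T\theta^*\in I_n)\to C_\gamma(m).
$$

*The function $C_\gamma$ is continuous and strictly increasing on $[0,1]$.*

For a nominal 95% interval, formula (1) gives:

| $\lim\alpha_n/\alpha_n^*$ | $\le1$ | 1.25 | 1.384 | 2 | 4 | 10 | $\infty$ |
|---|---|---|---|---|---|---|---|
| Limiting coverage | 1 | 0.974 | 0.950 | 0.798 | 0.447 | 0.183 | 0 |

### 4.3 Analysis of the data-driven penalty

**Theorem 3.** *Under Assumptions A.1 and A.2,*

$$
\frac{n}{\alpha_n^*}\,\hat\Delta^{-1}\hat H\to I_d\quad\text{in probability}.
$$

*In particular, $\hat\alpha_n/\alpha_n^*\to1$ in probability.*

The generalized information equality thus appears to hold in the sample, whether or not it holds in the population. For a density mode with a Gaussian kernel, $\Delta_{\theta^*}$ is asymptotically a multiple of the identity while $H$ is arbitrary. The explanation is that $\hat H$ measures the curvature of the deepest noise fluctuation. That curvature reveals the depth, and the depth determines $\alpha_n^*$.

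**Corollary 2.** *Let $I_n$ be computed from the PETEL posterior with penalty (3). Then $\mathbb P(a^T\theta^*\in I_n)\to1-\gamma$ in each of the following cases:*

1. *Assumptions A.1 and A.2 hold. The length of $I_n$ is then $O_p\{(\alpha_n^*)^{-1/2}\}$.*
2. *The loss is fixed, the assumptions on loss and prior in Tang and Yang (2021, Theorem 2) hold, and $0<\operatorname{Var}\ell(X,\theta^*)<\infty$.*

The penalty provides calibration in the first case, and the ETEL provides it in the second. For the loss (2), the interval also has asymptotically exact coverage for the unsmoothed target $a^T\theta_0$, with length $O_p\{(nh^k\log n)^{-1/4}\}$. As $b\downarrow1/(k+4)$, the exponent approaches $1/(k+4)$, the minimax exponent for the mode of a twice differentiable density (Tsybakov, 1990).

## 5 Discussion

When stationary points are created by noise, the PETEL posterior can still be calibrated, although it is then far from normal. Calibration depends on the level: $m_\gamma$ must be chosen for the interval being reported.

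The results are asymptotic. The relevant large parameter is of order $\sqrt{\log n}$, so convergence may be slow, and we have not studied finite-sample accuracy. The boundary $h^2\asymp\sigma$ is not covered. We also make no claim about the mixing of local samplers on this highly multimodal posterior.

## References

Beliaev, D. and Hegde, A. (2026). High local maxima of stationary smooth Gaussian fields. arXiv:2602.20434.

Ben Arous, G., Bogachev, L. and Molchanov, S. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132.

Berman, S. (1992). *Sojourns and Extremes of Stochastic Processes*. Wadsworth.

Bouchaud, J.-P. and Mézard, M. (1997). Universality classes for extreme-value statistics. *J. Phys. A* 30.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* 34.

Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. *J. Econometrics* 115.

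Chib, S., Shin, M. and Simoni, A. (2018). Bayesian estimation and comparison of moment condition models. *J. Amer. Statist. Assoc.* 113.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24.

James, L. (2010). Lamperti-type laws. *Ann. Appl. Probab.* 20.

Jun, S. J., Pinkse, J. and Wan, Y. (2015). Classical Laplace estimation for $\sqrt[3]{n}$-consistent estimators. *J. Econometrics* 187.

Kemp, G. and Santos Silva, J. (2012). Regression towards the mode. *J. Econometrics* 170.

Kida, S. (1979). Asymptotic properties of Burgers turbulence. *J. Fluid Mech.* 93.

Konakov, V. and Mammen, E. (1997). The shape of kernel density estimates in higher dimensions. *Math. Methods Statist.* 6.

Lamperti, J. (1958). An occupation time theorem for a class of stochastic processes. *Trans. Amer. Math. Soc.* 88.

Lindgren, G. (1972). Local maxima of Gaussian fields. *Ark. Mat.* 10.

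Lyddon, S., Holmes, C. and Walker, S. (2019). General Bayesian updating and the loss-likelihood bootstrap. *Biometrika* 106.

Molchanov, S., Surgailis, D. and Woyczynski, W. (1995). Hyperbolic asymptotics in Burgers' turbulence and extremal processes. *Comm. Math. Phys.* 168.

Paul, M. and Kuchibhotla, A. K. (2025). Finite sample valid confidence sets of mode. arXiv:2503.23711.

Piterbarg, V. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. AMS.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* 25.

Romano, J. (1988). On weak convergence and optimality of kernel density estimates of the mode. *Ann. Statist.* 16.

Ruelle, D. (1987). A mathematical reformulation of Derrida's REM and GREM. *Comm. Math. Phys.* 108.

Schennach, S. (2005). Bayesian exponentially tilted empirical likelihood. *Biometrika* 92.

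Tanaka, M. (2026). Learning rate selection for generalized posteriors via infinitesimal-jackknife variance matching. arXiv:2610.39684.

Tang, R. and Yang, Y. (2021). Statistical inference for Bayesian risk minimization via exponentially tilted empirical likelihood. arXiv:2109.07792.

Tsybakov, A. (1990). Recursive estimation of the mode of a multivariate distribution. *Probl. Inf. Transm.* 26.

# Appendix

## A Application: Kernel Modes and Modal Regression

**Proposition 1.** *In (2), let $\mathcal K$ be a Schwartz function with integral one, and let $h\asymp n^{-b}$ with $1/(k+4)<b<1/k$. Let $\Theta$ and $\pi$ be as in A.1. Suppose that:*

1. *$A$ is bounded, and $\sup_{|v|=1}\mathbb P(|Av|\le\delta)\le C\delta^c$ for all $\delta>0$;*
2. *$Y-A\theta_0$ has a conditional density $f(\cdot\mid A)\in C^2$, with derivatives of orders zero to two bounded uniformly in $A$;*
3. *$\mathcal R_0(\theta)=-\mathbb Ef(A(\theta-\theta_0)\mid A)$ is uniquely minimized at $\theta_0\in\Theta^\circ$, with positive definite Hessian.*

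*Then Assumptions A.1 and A.2 hold with $\sigma^2=f_0\int\mathcal K^2/(nh^k)$, where $f_0=\mathbb Ef(0\mid A)$. Moreover $|\theta^*-\theta_0|=O(h)$.*

*Proof.* Condition 3 implies $f_0>0$. We have

$$
\mathcal R(\theta)=-\mathbb E\int\mathcal K(z)f(A(\theta-\theta_0)+hz\mid A)\,dz .
$$

This function and its first two $\theta$-derivatives are jointly continuous in $(h,\theta)$, including at $h=0$. This gives A.1. Also $|\nabla\mathcal R(\theta_0)|\le Ch$, so $|\theta^*-\theta_0|\le Ch$.

The range of $b$ gives A.2(a). Since $(n\sigma h^k)^{-1}\asymp\sigma$, we have $|\partial^j\xi|\le C\sigma$. Furthermore, $n\mathbb E[\partial^j\xi(X,t)\partial^{j'}\xi(X,t')]$ equals

$$
\frac{1}{f_0\int\mathcal K^2}\,\mathbb E\int\partial_t^j\mathcal K(z-At)\,\partial_{t'}^{j'}\mathcal K(z-At')\,f(A(\theta^*-\theta_0)+hz\mid A)\,dz .
$$

This is bounded, which proves (b). Replacing the density by $f(0\mid A)$ costs $O(h+h|t|)$, and centering costs $O(h^k)$. Hence (c) holds with

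$$
r(\tau)=\frac{\mathbb E\big[f(0\mid A)\int\mathcal K(z)\mathcal K(z+A\tau)\,dz\big]}{f_0\int\mathcal K^2}.
$$

Finally, $|\partial^jr(\tau)|\le C\,\mathbb E(1+|A\tau|)^{-1}$. Splitting according to whether $|A\tau|\le|\tau|^{1/2}$ gives (d). ∎

Since $h^2\alpha_n^*\to0$, replacing $\theta^*$ by $\theta_0$ does not affect Theorem 2 or the first case of Corollary 2.

## B Proofs of the Main Results

### B.1 Rescaling and three lemmas

Because $r$ vanishes at infinity, it has no nonzero period. Hence $-\nabla^2r(0)$ is positive definite and

$$
1-r(\tau)\ge c(|\tau|^2\wedge1). \tag{4}
$$

After a fixed linear change of parameter, we assume $-\nabla^2r(0)=I_d$.

Put $\varepsilon^2=h^2/\sigma$, and let $u$ be the largest root of

$$
u^{d-1}e^{-u^2/2}=(u\varepsilon^2)^{d/2}. \tag{5}
$$

Then $u\sim\sigma\alpha_n^*\asymp\sqrt{\log n}$. Define

$$
\beta=\sigma\alpha_n,\qquad s_n=\beta/u,\qquad w^{-2}=\varepsilon^2\max\{\beta\wedge u,\eta\varepsilon^2\},\qquad T=\{|t|\le w\log^2n\}.
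$$

We have $w\ge(u\varepsilon^2)^{-1/2}\ge n^c$, and A.3 gives $hw\le n^{-c}$. If $\beta\ge u$, then A.3(i) is automatic, $w$ and $T$ do not depend on $\beta$, and $hw\sim(\alpha_n^*)^{-1/2}$.

Let

$$
\mu(t)=\frac{\mathcal R(\theta^*+ht)-\mathcal R(\theta^*)}{\sigma},\qquad
G_n(t)=-\sum_i\{\xi(X_i,t)-\mathbb E\xi(X,t)\},\qquad F_n=G_n-\mu .
$$

Thus $\mathcal R_n(\theta^*+ht)=\mathcal R(\theta^*)-\sigma F_n(t)$. By A.1,

$$
\mu(t)\asymp\varepsilon^2|t|^2\ \text{ on }\mathcal T,\qquad\nabla\mu(0)=0,\qquad\nabla^2\mu=\varepsilon^2(H+o(1))\ \text{ uniformly on }T. \tag{6}
$$

By A.2(c), $\Delta_{\theta^*}=n\sigma^2h^{-2}(I_d+o(1))$. Therefore

$$
h^2P_n=\beta\varepsilon^2H+\tfrac\eta2\varepsilon^4(H^2+o(1)). \tag{7}
$$

Choose a smooth $q=q_n\ge0$ that equals $|z|^2/2$ for $|z|\le\log^3n$ and has derivatives of orders one to three bounded by $C\log^3n$. For $v=(v_0,z)\in\mathbb R\times\mathbb R^d$, set

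$$
\chi(t,v)=\exp\{\beta(v_0-\mu(t))-\eta\,q(z-\nabla\mu(t))\}.
$$

When $\beta=O(u)$,

$$
|\partial_v^j\chi|\le L^{|j|}\chi\quad(|j|\le3),\qquad L=\log^4n. \tag{8}
$$

Write $V_n=(G_n,\nabla G_n)$ and $\Sigma(t)=\sum_i\nabla\xi(X_i,t)\nabla\xi(X_i,t)^T$. Let $G$ be a smooth centered Gaussian field with covariance $r$. Put $V=(G,\nabla G)$, so that $V(t)\sim N(0,I_{d+1})$.

The following lemmas hold under A.1–A.3 and are proved in Appendix C.

**Lemma 1.** *On events of probability tending to one, the following hold uniformly over penalties satisfying A.3.*

1. *On $\mathcal T$, we have $|\partial^jG_n|\le Cu$ for $|j|\le3$, and $\sum_i\xi(X_i,t)^2+\|\Sigma(t)\|\le C$. If $\eta=1$, then $\Sigma=I_d+O(n^{-c})$ on $T$.*
2. *On $T$, the posterior density of $t$ is proportional to $(1+o(1))\chi(t,V_n(t))$, uniformly. The posterior mass of $\mathcal T\setminus T$ is at most $e^{-c\log^2n}$.*

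**Lemma 2.** *Let $\beta=O(u)$ be deterministic. For any deterministic continuous $\psi_n\ge0$, put $I(v)=\int_T\psi_n(t)\chi(t,v(t))\,dt$. Then $\mathbb Ee^{-I(V_n)}-\mathbb Ee^{-I(V)}\to0$.*

**Lemma 3.** *Let $s_n\to s<\infty$ be deterministic. If $s\le1$, suppose also that $(hw)^2P_n\to P$. There are constants $c_n$ such that, for every continuous $\psi$ with $0\le\psi(x)\le C(1+|x|^2)$,*

$$
c_n^{-1}\int_T\psi(t/w)\chi(t,V(t))\,dt\ \Rightarrow\
\begin{cases}
\int\psi\,dN(0,P^{-1}),&s\le1,\\[2pt]
\omega_s\sum_j\psi(x_j)e^{sy_j},&s>1.
\end{cases}
$$

*Here $\omega_s=\{2\pi/(s+\eta)\}^{d/2}$, and $(x_j,y_j)$ is a Poisson process with intensity*

$$
\mathcal I(dx,dy)=(2\pi)^{-(d+1)/2}e^{-y-x^THx/2}\,dx\,dy .
$$

*For $s>1$ one may take $c_n=u^{-d}e^{\beta u}$.*

Lemma 2 compares Laplace transforms, so Lemma 3 also holds with $V_n$ in place of $V$.

### B.2 Proof of Theorem 1

By (7), the eigenvalues of $(hw)^2P_n$ are bounded away from zero and infinity. Every subsequence therefore has a further subsequence along which $s_n\to s\le1$ and $(hw)^2P_n\to P$, with $P$ positive definite.

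Apply Lemma 3 for $V_n$ to $\psi$ and to the constant $1$, and take the ratio. Since $\mathcal T$ has polynomial diameter, Lemma 1 shows that the posterior expectation of $\psi(t/w)$ tends in probability to $\int\psi\,dN(0,P^{-1})$. The result follows from $\theta-\theta^*=ht$. ∎

### B.3 Proof of Theorem 2

Here $w=(u\varepsilon^2)^{-1/2}$. Put $y_n(t)=u(F_n(t)-u)$ and

$$
Z_s^\eta(B)=u^d\int_{T\cap wB}\exp\{sy_n(t)-\eta\,q(\nabla F_n(t))\}\,dt .
$$

For each fixed $s>1$, Lemmas 2 and 3 give convergence of Laplace functionals, and hence of random finite measures:

$$
Z_s^\eta\Rightarrow\omega_s\sum_je^{sy_j}\delta_{x_j}. \tag{9}
$$

Order the $y_j$ decreasingly. Then $(e^{-y_j})_j$ is distributed as a constant multiple of $(\Gamma_j)_j$. The $x_j$ are i.i.d. $N(0,H^{-1})$ and independent of the $y_j$. By Lemma 1, it suffices to study the normalization of $Z^\eta_{s_n}$.

**Step 1: $m>0$.** Now $s_n\to s=1/m$ in probability. The function $\varphi_n(s')=\log Z_{s'}^\eta(\mathbb R^d)$ is convex, and by (9) it is tight at every fixed $s'>1$. Its Lipschitz constant near $s$ is therefore $O_p(1)$. The Hellinger affinity between the normalized measures at $s$ and $s_n$ is

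$$
\exp\Big\{\varphi_n\Big(\frac{s+s_n}2\Big)-\frac{\varphi_n(s)+\varphi_n(s_n)}2\Big\}=1-o_p(1).
$$

We may thus replace $s_n$ by $s$, and (9) proves the claim.

**Step 2: maxima.** Let $M(B)=\sup_{T\cap wB}y_n$, and let $\hat t=(\hat\theta-\theta^*)/h$. By Lemma 1 and (6), $y_n\le-\log^3n$ on $\mathcal T\setminus\frac12T$, whereas $y_n(0)\ge-C\log n$. So $\hat t\in\frac12T$. For $s>2$,

$$
Z_s^\eta(B)\le e^{(s-2)M(B)}Z_2^0(\mathbb R^d). \tag{10}
$$

Take $B$ to be a rectangle with nonempty interior, or its complement. By (9) and (10), $M(B)$ is bounded below in probability, so only points of $\frac12T$ matter for the supremum.

Since $\|\nabla^2F_n\|\le Cu$ on $T$, any such point satisfies $y_n(t+\tau)\ge y_n(t)-C/s$ on the half-ball

$$
\{|\tau|\le u^{-1}s^{-1/2},\ \tau^T\nabla F_n(t)\ge0\}.
$$

Writing $B^\delta$ for the $\delta$-neighborhood of $B$, we obtain, with probability tending to one,

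$$
Z_s^0(B^\delta)\ge cs^{-d/2}e^{sM(B)}. \tag{11}
$$

Take logarithms in (10) and (11), with $\eta=0$. Let $n\to\infty$, then $\delta\downarrow0$, then $s\to\infty$. By (9),

$$
(M(B),M(B^c))\Rightarrow\Big(\max_{x_j\in B}y_j,\ \max_{x_j\notin B}y_j\Big). \tag{12}
$$

The two limits differ almost surely. Hence $\hat t/w\Rightarrow N(0,H^{-1})$ and

$$
F_n(\hat t)=u+O_p(1/u). \tag{13}
$$

**Step 3: $m=0$.** Now $s_n\to\infty$ in probability. Since $\nabla F_n(\hat t)=0$, the gradient is bounded within distance $u^{-1}s_n^{-1/2}$ of $\hat t$. The argument for (11) therefore gives, for either value of $\eta$,

$$
Z^\eta_{s_n}(\mathbb R^d)\ge cs_n^{-d/2}e^{s_nM(\mathbb R^d)}.
$$

By (10) and (12), whichever of $B$ and $B^c$ does not contain $\hat t/w$ has normalized mass $o_p(1)$. This holds for every rectangle, which proves the claim. ∎

### B.4 Proof of Corollary 1

Let $U_n$ be the posterior probability of $\{a^T\theta\le a^T\theta^*\}$. Coverage is implied by $\gamma/2<U_n<1-\gamma/2$, and it implies the corresponding weak inequalities. If $m\ge1$, then $U_n\to1/2$ in probability. If $m=0$, the limit of $U_n$ takes only the values $0$ and $1$.

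For $0<m<1$, split the Poisson points between the two half-spaces. This gives $U_n\Rightarrow S/(S+S')$, where $S,S'$ are i.i.d. positive $m$-stable variables. The density of $\log(S/S')$ is

$$
\frac{\sin\pi m}{2\pi(\cosh mx+\cos\pi m)},\qquad x\in\mathbb R
$$

(Lamperti, 1958; see James, 2010). Integrating over $|x|\le\log\{(2-\gamma)/\gamma\}$ gives (1).

For $0<b<1$, the function $x\mapsto\arctan(b\tan x)$ vanishes at zero and has increasing derivative $b/(\cos^2x+b^2\sin^2x)$ on $(0,\pi/2)$. So $x^{-1}\arctan(b\tan x)$ is strictly increasing in both $x$ and $b$. This proves monotonicity. The limits of (1) at $m=0$ and $m=1$ are $0$ and $1$. ∎

### B.5 Proof of Theorem 3

Take $\eta=1$ and $w=(u\varepsilon^2)^{-1/2}$. Fix coordinates $i,l$, and let $U=\partial_i\partial_lG_n+\mathbf 1(i=l)G_n$. By A.2(c), uniformly on $T$,

$$
\operatorname{Cov}(G_n(t),U(t))=o(1),\qquad\operatorname{Var}(G_n(t)\pm\delta U(t))\le1+C\delta^2+o(1),
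$$

for any fixed $\delta\in(0,1)$.

By (5), a net of mesh $1/\log n$ in $T$ has $e^{(1+o(1))u^2/2}$ points. Apply Bernstein's inequality at these points, noting that the summands are $O(n^{-c})$. Lemma 1 bounds the discretization error by $Cu/\log n$. With probability tending to one,

$$
\sup_T\{G_n+\delta|U|\}\le(1+C\delta^2)u .
$$

On the other hand, $G_n(\hat t)\ge F_n(\hat t)=u+o_p(1)$ by (13). Therefore $|U(\hat t)|\le C\delta u+o_p(1)$. Letting $\delta\downarrow0$ gives

$$
G_n(\hat t)=u(1+o_p(1)),\qquad\nabla^2G_n(\hat t)=-u(I_d+o_p(1)).
$$

It follows from (6) and Lemma 1 that

$$
\hat H=\sigma uh^{-2}(I_d+o_p(1)),\qquad\hat\Delta=n\sigma^2h^{-2}\Sigma(\hat t)=n\sigma^2h^{-2}(I_d+o_p(1)).
$$

Since $u/\sigma\sim\alpha_n^*$, the matrix limit follows, and it is preserved on returning to the original coordinates. The statement about $\hat\alpha_n$ follows because $\hat H$ is positive definite with probability tending to one. ∎

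### B.6 Proof of Corollary 2

In the first case, Lemma 1 gives $\hat\sigma^2\le\sigma^2\sum_i\xi(X_i,\hat t)^2\le C\sigma^2$. Hence $(\log n/\hat\sigma)/\alpha_n^*\to\infty$. Theorem 3 then gives $\alpha_n^*/\tilde\alpha_n\to m_\gamma$ in probability. Corollary 1 gives the coverage, and tightness in Theorem 2 gives the length.

In the second case, consistency of $\hat\theta$ and the uniform law of large numbers show that $\hat\alpha_n/n$ and $\sqrt n\,\hat\sigma$ have positive finite limits. Thus $n^{1/2}\le\tilde\alpha_n\le n^{3/4}$ with probability tending to one.

Let $V_*=H^{-1}\Delta_{\theta^*}H^{-1}$. We use Lemma 6 of Tang and Yang (2021). It states that, for deterministic $C_1\log n\le\alpha_n\le C_2n$, the PETEL posterior of $\sqrt n(\theta-\hat\theta)$ is within $C\sqrt{\log n/n}$ in total variation of

$$
N\big(0,(V_*^{-1}+\alpha_nH/n)^{-1}\big),
$$

with probability at least $1-1/n$. So the posterior densities $\pi_-$ and $\pi_+$ at penalties $n^{1/2}$ and $n^{3/4}$ both approach $N(\hat\theta,V_*/n)$ in total variation.

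Every intermediate posterior is proportional to $\pi_-^{1-b}\pi_+^b$ for some $b\in[0,1]$. Its normalizing constant is at most one by Hölder's inequality, so its density is at least $\pi_-\wedge\pi_+$. It therefore has the same normal approximation. Since $\sqrt n(\hat\theta-\theta^*)\Rightarrow N(0,V_*)$, the coverage tends to $1-\gamma$. ∎

## C Proofs of the Technical Lemmas

### C.1 Proof of Lemma 1

**Step 1: uniform bounds.** Apply Bernstein's inequality on a net of mesh $n^{-2}$ in $\mathcal T$, which has polynomially many points. All the sums involved are $Cn$-Lipschitz by A.2(b). This gives $|\partial^jG_n|\le C\sqrt{\log n}$ for $|j|\le3$.

The sums $\sum_i\xi(X_i,t)^2$ and $\Sigma(t)$ have summands and variances of order $n^{-c}$. They are therefore uniformly within $n^{-c}$ of their bounded expectations, after decreasing $c$. If $\eta=1$, then $w\le\varepsilon^{-2}$, so $|\nabla\mu|\le C\log^2n$ on $T$. Thus, on $T$,

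$$
\mathbb E\Sigma=n\operatorname{Cov}(\nabla\xi)+n^{-1}\nabla\mu\nabla\mu^T=I_d+O(n^{-c}).
$$

The rest of the proof is deterministic on this event.

**Step 2: the ETEL on $T$.** Let $\eta=1$. Put $g_i=\nabla\xi(X_i,t)$ and $S=\sum_ig_i=-\nabla F_n(t)$, so $|S|\le C\log^2n$. The weights satisfy $p_i\propto e^{\lambda^Tg_i}$, where $\lambda$ minimizes the convex function $D(\lambda)=\sum_i(e^{\lambda^Tg_i}-1)$. For $|\lambda|\le\log^3n$,

$$
D(\lambda)=\lambda^TS+|\lambda|^2/2+O(n^{-c}),\qquad\nabla D(\lambda)=S+\lambda+O(n^{-c}).
$$

The function $D$ is positive on the boundary of this ball, and $D(0)=0$. So the minimizer lies inside and equals $-S+O(n^{-c})$. Consequently

$$
\sum_i\log(np_i)=\lambda^TS-n\log\{1+D(\lambda)/n\}=-|S|^2/2+o(1).
$$

Together with continuity of the prior, this proves the density statement. For $\eta=0$ only continuity of the prior is needed.

**Step 3: outside $T$.** Consider the weight $e^{\beta F_n}(\prod_inp_i)^\eta$. Its integral over $\{|t|\le1\}$ is at least $e^{-C\beta u-Cu^2}$. Also $\prod_inp_i\le1$, and $\mathcal T$ has polynomial volume. It therefore suffices to show, for each $t\notin T$, that either

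$$
\beta\mu(t)\ge c\max(1,\beta/u)\log^4n, \tag{14}
$$

or else $\eta=1$, $\beta\le1$ and $\prod_inp_i\le e^{-c\log^2n}$.

If $\beta\wedge u\ge\eta\varepsilon^2$, then (14) follows from (6). Otherwise $\eta=1$, $\beta<\varepsilon^2$ and $w=\varepsilon^{-2}$. Fix a small $\delta_0>0$. Under A.3(i), points with $h|t|>\delta_0$ have $\beta\mu(t)\ge c\alpha_n$, which again gives (14).

In all remaining cases, A.1 or A.3(ii) gives $|\nabla\mu(t)|\ge c\varepsilon^2|t|$. Hence $|S|\ge\log n$. For feasible weights and any $b\in\mathbb R^d$ with $\max_i|b^Tg_i|\le1/2$, the arithmetic–geometric mean inequality gives

$$
\sum_i\log(np_i)\le-\sum_i\log(1+b^Tg_i)\le-b^TS+b^T\Sigma b .
$$

Take $b=c(\log n)S/|S|$ with $c$ small. ∎

### C.2 Proof of Lemma 2

We use Lindeberg replacement, in the spirit of Chatterjee (2006). Assume $\psi_n\not\equiv0$ on $T$. Let $\Psi=e^{-I}$, and let $\varpi_v$ be the probability measure on $T$ with density proportional to $\psi_n(t)\chi(t,v(t))$.

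By (8), the derivatives of $I$ in a direction $\zeta$ satisfy $|D^jI(v)[\zeta,\dots,\zeta]|\le CL^jI(v)\int|\zeta|^jd\varpi_v$. The function $x^je^{-x}$ is bounded on $[0,\infty)$, so Hölder's inequality gives

$$
|D^3\Psi(v)[\zeta,\zeta,\zeta]|\le CL^3\int|\zeta|^3d\varpi_v. \tag{15}
$$

Also by (8), $\varpi_{v+\zeta}\le C\varpi_v$ whenever $\|\zeta\|_\infty\le1/L$.

Write $V_n=\sum_i\zeta_i$ with i.i.d. centered summands. Replace them one at a time by independent copies $\zeta_i'$ of $n^{-1/2}V$. At each step, expand $\Psi$ around the sum $v$ of the other terms, which is independent of $\zeta_i$ and $\zeta_i'$.

The first-order terms have mean zero. The covariance kernels of $\zeta_i$ and $\zeta_i'$ differ by $O(n^{-1-c})$ on $T\times T$, by A.2(c) and $hw\le n^{-c}$. Given $v$, the expected second-order terms therefore differ by at most

$$
CL^2e^{-I(v)}\{I(v)+I(v)^2\}n^{-1-c}\le CL^2n^{-1-c}.
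$$

Since $\|\zeta_i\|_\infty\le Cn^{-c}$, we may use the measure $\varpi_v$ in (15) at every intermediate point. The expected remainder for $\zeta_i$ is then at most

$$
CL^3\sup_t\mathbb E|\zeta_i(t)|^3\le CL^3n^{-1-c}.
$$

For $\zeta_i'$ it is at most $CL^3n^{-3/2}\mathbb E\sup_T|V|^3\le CL^3n^{-3/2}\log^{3/2}n$. Summing over $i$ proves the lemma. ∎

### C.3 Proof of Lemma 3

We condition the field at one point and derive a differential equation for the limiting Laplace transform. This is a Palm argument, related to the sojourn method of Berman (1992).

Let $J(b)=\int_{-\infty}^b\exp\{(s_n-1)y-y^2/(2u^2)\}\,dy$, and define

$$
c_n=\begin{cases}
\int_T\mathbb E\chi(t,V(t))\,dt,&s<1,\\
c_*J(0)u^{-d}e^{\beta u},&s=1,\\
u^{-d}e^{\beta u},&s>1,
\end{cases}
$$

where $c_*=(2\pi)^{-(d+1)/2}\iint e^{-x^THx/2-(1+\eta)|z|^2/2}dx\,dz$.

For $s<1$, Gaussian integration gives, uniformly on $T$,

$$
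\mathbb E\chi(t,V(t))=(1+o(1))\,2^{-\eta d/2}\exp\{\beta^2/2-\beta\mu(t)-\eta|\nabla\mu(t)|^2/4\}. \tag{16}
$$

Here replacing $q$ by the quadratic changes $\mathbb Ee^{-q}$ by at most $e^{-c\log^6n}$, which is negligible. By (6) and (7),

$$
\beta\mu(wx)+\eta|\nabla\mu(wx)|^2/4=(1+o(1))x^TPx/2 .
$$

Using (5), we obtain

$$
c_n\asymp w^de^{\beta^2/2}\ge e^{(\beta^2+u^2)/2-o(u^2)}\qquad(s<1). \tag{17}
$$

For $s=1$, Fatou's lemma gives $J(0)\to\infty$. In every case, therefore, $c_n\ge e^{u^2/3}$.

**Step 1: conditioning.** Let $Z$ be the variable in the lemma. With $\phi$ the standard normal density on $\mathbb R^{d+1}$, put

$$
\nu(dt,dv)=c_n^{-1}\psi(t/w)\chi(t,v)\phi(v)\,dt\,dv .
$$

We shall choose sets $D_K\subset\{|t|\le Kw\}\times\{|v|\le\log n\}$. Let $Z_K$ be the part of $Z$ coming from $(t,V(t))\in D_K$. For $\lambda>0$,

$$
\mathbb E[Z_Ke^{-\lambda Z}]=\int_{D_K}\mathbb Ee^{-\lambda Z^{t,v}}\,\nu(dt,dv), \tag{18}
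$$

where $Z^{t,v}$ is computed from the field conditioned on $V(t)=v=(v_0,z)$. That field can be realized as

$$
G^{t,v}(t+\tau)=v_0r(\tau)-z^T\nabla r(\tau)+\tilde G(\tau),
$$

$$
\tilde G(\tau)=G(t+\tau)-G(t)r(\tau)+\nabla G(t)^T\nabla r(\tau).
$$

Below, $o_p$ statements are uniform over $(t,v)\in D_K$ for fixed $K$.

Choose $\rho$ to be a power of $\log n$ so large that the bounds in A.2(d) are at most $\log^{-6}n$ for $|\tau|>\rho$. Split $Z$ and $Z^{t,v}$ into near and far parts, according to whether $|\tau|\le\rho$.

In the far region, conditioning changes $V$ by $O_p(\log^{-5}n)$ uniformly. By (8), $Z^{t,v}_{\rm far}=(1+o_p(1))Z_{\rm far}$.

On $\{|\tau|\le\rho\}$, the $C^2$ norms of $G(t+\cdot)$ and $\tilde G$ are $O_p(\sqrt{\log\rho})=o_p(u)$, by stationarity and the Gaussian tail bound for suprema on unit cubes. Hence $Z_{\rm near}\le c_n^{-1}e^{o_p(u^2)}=o_p(1)$. Since $\tilde G(0)=0$ and $\nabla\tilde G(0)=0$, we also have

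$$
|\tilde G(\tau)|\le o_p(u)(|\tau|^2\wedge1),\qquad|\nabla\tilde G(\tau)|\le o_p(u)|\tau|,\qquad|\tau|\le\rho. \tag{19}
$$

**Step 2: a convergence criterion.** Suppose the following hold.

- (a) For each $K$, $\nu(D_K)$ is bounded in $n$. Moreover $Z-Z_K\to0$ in probability as $n\to\infty$ and then $K\to\infty$.
- (b) $Z^{t,v}_{\rm near}=N(t,v)+o_p(1)$ for a deterministic $N\ge0$.
- (c) In the same iterated limit, $\int_{D_K}e^{-\lambda N}d\nu\to\kappa'(\lambda)$ for every $\lambda>0$, where $\kappa(0+)=0$.

By (a), $Z$ is tight. Step 1 and (18) then give

$$
\mathbb E[Z_Ke^{-\lambda Z}]=\mathbb Ee^{-\lambda Z}\int_{D_K}e^{-\lambda N}d\nu+o(1).
$$

Also $0\le(Z-Z_K)e^{-\lambda Z}\le(Z-Z_K)\wedge\lambda^{-1}$. So the Laplace transform $\varphi$ of any subsequential limit satisfies $-\varphi'=\kappa'\varphi$ and $\varphi(0+)=1$. Hence $Z$ converges to the law with transform $e^{-\kappa}$. It remains to verify (a)–(c).

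**Step 3: $s<1$.** Take $D_K=\{|t|\le Kw,\ |v_0-\beta|\le K,\ |z|\le K\}$. By (16), the total mass of $\nu$ tends to $\int\psi\,dN(0,P^{-1})$, and $t/w$ is tight under $\nu$.

Given $t$, the variable $v_0$ is $N(\beta,1)$ under $\nu$. Up to a vanishing error in total variation, $z$ is $N(\eta\nabla\mu(t)/2,\,I_d/(1+\eta))$, and $\eta|\nabla\mu(t)|\le C|t|/w$. Thus $\nu(D_K^c)\to0$ in the iterated limit, which proves (a).

In the near region $G^{t,v}\le\beta+o_p(u)$. By (17),

$$
Z^{t,v}_{\rm near}\le\exp\{(\beta^2-u^2)/2+o_p(u^2)\}=o_p(1).
$$

So (b) and (c) hold with $N=0$ and $\kappa(\lambda)=\lambda\int\psi\,dN(0,P^{-1})$.

**Step 4: high peaks, for $s\ge1$.** Use the coordinates $x=t/w$ and $y=u(v_0-\mu(t)-u)$. Put $Q(x)=u\mu(wx)$. Uniformly on $T$, we have $Q(x)=(1+o(1))x^THx/2$ and $|\nabla\mu|\le n^{-c}$. By (5), the density of $\nu$ in $(x,y,z)$ is

$$
\frac{u^{-d}e^{\beta u}}{c_n}\,\frac{(1+o(1))\psi(x)}{(2\pi)^{(d+1)/2}}
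\exp\Big\{(s_n-1)y-Q-\frac{(y+Q)^2}{2u^2}-\eta q(z-\nabla\mu)-\frac{|z|^2}2\Big\}. \tag{20}
$$

A smooth centered stationary Gaussian field of unit variance satisfies

$$
\mathbb P\Big(\sup_{[0,1]^d}G>b\Big)\le Cb^{d-1}e^{-b^2/2},\qquad b\ge1
$$

(Piterbarg, 1996, Theorem 8.1). Cover $T$ by unit cubes, and let $Q_l$ be the minimum of $u\mu$ on the part of cube $l$ lying in $T$. Taking $b=u+(K+Q_l)/u$ and using (5) and (6) gives

$$
\mathbb P\Big\{\sup_Tu(G-\mu-u)>K\Big\}\le Cw^{-d}\sum_le^{-(K+Q_l)/2}\le Ce^{-K/2}. \tag{21}
$$

Next suppose $|x|,|z|\le K$ and $v_0/u\to1$. Let $y^{t,v}(\tau)=u\{G^{t,v}(t+\tau)-\mu(t+\tau)-u\}$. By (4) and (19), with probability tending to one,

$$
y^{t,v}(\tau)-y\le-cu^2(|\tau|^2\wedge1)+CKu(|\tau|\wedge1)+o(1),\qquad|\tau|\le\rho .
$$

Taylor's formula and (19) give, locally uniformly in $\zeta$ and in probability,

$$
y^{t,v}(\zeta/u)-y-\{z^T\zeta-|\zeta|^2/2\}\to0,\qquad\nabla G^{t,v}(t+\zeta/u)-(z-\zeta)\to0 .
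$$

The preceding bound supplies an integrable Gaussian majorant for $|\tau|\le1$. The region $1<|\tau|\le\rho$ contributes at most $Cu^d\rho^de^{-cu^2}=o(1)$ on the same scale. Since

$$
\int\exp\{s(z^T\zeta-|\zeta|^2/2)-\eta|z-\zeta|^2/2\}\,d\zeta=\omega_se^{s|z|^2/2},
$$

we conclude that

$$
Z^{t,v}_{\rm near}=\frac{u^{-d}e^{\beta u}}{c_n}\,e^{s_ny}\{\omega_s\psi(x)e^{s|z|^2/2}+o_p(1)\}. \tag{22}
$$

**Step 5: $s>1$.** Take $D_K=\{|x|,|y|,|z|\le K\}$. By (20), $\nu(D_K)$ is bounded and

$$
\nu(\{y\le K\}\setminus D_K)\le Ce^{-(s-1)K/2}+Ce^{sK-cK^2}.
$$

Together with (21), this proves (a). Equation (22) gives (b) with $N=\omega_s\psi(x)e^{s(y+|z|^2/2)}$.

For (c), let $n\to\infty$ in (20) and then $K\to\infty$. Substitute $y'=y+|z|^2/2$ and integrate over $z$. The result is

$$
\int\omega_s\psi(x)e^{sy'}\exp\{-\lambda\omega_s\psi(x)e^{sy'}\}\,\mathcal I(dx,dy').
$$

This is the derivative of

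$$
\kappa(\lambda)=\int\big(1-\exp\{-\lambda\omega_s\psi(x)e^{sy}\}\big)\,\mathcal I(dx,dy),
$$

which is a finite multiple of $\lambda^{1/s}$. It is the Laplace exponent of the Poisson sum in the lemma.

**Step 6: $s=1$.** Here $P=H$. Take

$$
D_K=\{|x|,|z|\le K,\ y\le K,\ v_0\ge(\beta\wedge u)-K\}.
$$

Integrating the factors involving $y$ and $Q$ in (20) over $y\le K$ gives $e^{-s_nQ}J(K+Q)$. We have $J(0)\to\infty$ and

$$
0\le J(K+Q)-J(0)\le(K+Q)e^{|s_n-1|(K+Q)} .
$$

By dominated convergence, $\nu(y\le K)\to\int\psi\,dN(0,H^{-1})$ for every $K$. The parts with $|x|>K$ or $|z|>K$ vanish in the iterated limit.

Given $t$ and $y\le K$, the law of $v_0$ under $\nu$ is $N(\beta,1)$, truncated above at a level of at least $u$. It assigns probability at most $e^{-K^2/2}$ to $\{v_0<(\beta\wedge u)-K\}$. Together with (21), this proves (a).

Finally, $v_0/u\to1$ uniformly on $D_K$, so (22) gives $Z^{t,v}_{\rm near}=O_p(e^{2K}/J(0))=o_p(1)$. Thus (b) and (c) hold with $N=0$ and $\kappa(\lambda)=\lambda\int\psi\,dN(0,H^{-1})$. ∎
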